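# Large Sample Asymptotics for the Ensemble Kalman Filter with Measurable Drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** Le Gland, Monbet and Tran proved that the ensemble Kalman filter (EnKF) converges to its mean–field limit at rate $1/\sqrt N$ when the drift and the test function are locally Lipschitz continuous. We show that Lipschitz continuity is needed only in the directions that receive no model noise. If the noise is nondegenerate, the rate $1/\sqrt N$ holds in every $\mathbb L^p$ for merely measurable drifts and test functions of polynomial growth, and the constant depends on these functions only through their growth. For convergence in probability or in distribution, the growth condition can be dropped too. With an arbitrary measurable drift, the law of large numbers holds for every integrable test function if the limiting forecast distributions have three moments. A central limit theorem with explicit variance holds for every square integrable test function if they have four. Examples show that the orders three and four are sharp, and that Hölder continuity in the noise–free directions does not suffice for the rate. The proofs rest on an anticipating Gaussian change of variables, applied to one block of the ensemble at a time.

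**Key-words:** ensemble Kalman filter (EnKF), mean–field interaction, measurable drift, regularization by noise, contiguity, central limit theorem.

## 1 Introduction

The ensemble Kalman filter [10, 4] uses the forecast model as a black box, and is routinely run on models that are far from smooth. Such a model may contain switches, as at the onset of condensation or convection. It may also be chaotic, with a Lipschitz constant that grows exponentially with the time between observations.

The convergence theory, in contrast, relies on Lipschitz continuity. The basic result is due to Le Gland, Monbet and Tran [17, Theorems 5.1 and 5.2]. It gives convergence to a mean–field limit, almost surely and at rate $1/\sqrt N$ in $\mathbb L^p$, for locally Lipschitz drifts and test functions of polynomial growth. Bounded test functions are admitted in [15]. In [5], a stability theorem for the mean–field filter asks only for linear growth of the drift, but Lipschitz continuity is added in order to treat finite ensembles. The recent Wasserstein bounds of [13] cover nonlinear observations and sub–Gaussian noises, again under Lipschitz assumptions. More is known for linear Gaussian systems, including dimension–free, time–uniform and fluctuation results [18, 1, 6, 7]. For smooth nonlinear models, asymptotic normality was to our knowledge first considered in [20].

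We prove here that the model noise can take the place of the regularity of the drift, with no loss in the rate.

### 1.1 EnKF and its mean–field limit

As in [17], consider the system
$$X_k=f_k(X_{k-1})+W_k,\qquad Y_k=H_kX_k+V_k,$$
in $\mathbb R^m\times\mathbb R^d$, with independent noises $W_k\sim\mathcal N(0,Q_k)$ and $V_k\sim\mathcal N(0,R_k)$, where $R_k$ is invertible. We write the initial condition as $X_0=U_0+W_0$, with $W_0\sim\mathcal N(0,Q_0)$ independent of $U_0$. This is no restriction, since $Q_0=0$ is allowed.

Let $U_0^i,W_k^i,V_k^i$, for $i\ge1$ and $k\ge0$, be independent simulated copies of $U_0,W_k,V_k$. The EnKF with $N$ elements is
$$X_k^{i,f}=U_k^i+W_k^i,\qquad X_k^{i,a}=X_k^{i,f}+K_k^N\,(Y_k-H_kX_k^{i,f}-V_k^i),\qquad U_{k+1}^i=f_{k+1}(X_k^{i,a}).\tag{1}$$
Here $K_k^N=K_k(P_k^N)$, where $P_k^N$ is the empirical covariance matrix of the forecast elements, normalized by $1/N$, and
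$$K_k(P)=PH_k^*(H_kPH_k^*+R_k)^{-1}.$$
The mean–field filter is driven by one further copy $\bar U_0,\bar W_k,\bar V_k$ of the inputs:
$$\bar X_k^f=\bar U_k+\bar W_k,\qquad \bar X_k^a=\bar X_k^f+\bar K_k\,(Y_k-H_k\bar X_k^f-\bar V_k),\qquad \bar U_{k+1}=f_{k+1}(\bar X_k^a).\tag{2}$$
Here $\bar K_k=K_k(\bar P_k)$, where $\bar m_k$ and $\bar P_k$ denote the mean and covariance of $\bar X_k^f$. For $\bullet\in\{f,a\}$, let $\mu_k^{N,\bullet}$ be the empirical distribution of the $X_k^{i,\bullet}$, and let $\bar\mu_k^\bullet$ be the distribution of $\bar X_k^\bullet$. We write $\mu(\phi)=\int\phi\,d\mu$.

The question is for which $f_k$ and $\phi$, and how fast, $\mu_k^{N,\bullet}(\phi)$ converges to $\bar\mu_k^\bullet(\phi)$.

### 1.2 EnKF as a random shift of a Gaussian sample

The usual methods fail when $f_k$ is only measurable. The coupling of [17] places each element within $O(1/\sqrt N)$ of an independent substitute, but this says nothing about their images under $f_k$. Empirical process methods [22] require uniformity in the gain, whereas the translates of a single indicator function need not satisfy a uniform law of large numbers: take a dense open set of small measure. The general theory of mean–field particle models [8] requires a transition kernel that depends regularly on the empirical distribution. When $d<m$, however, the analysis kernels associated with two different gains are in general mutually singular.

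We compare distributions instead of positions. The analysis ensemble is a conditionally Gaussian sample, shifted by a vector that depends on the whole sample but stays in a space of dimension at most $md$. On a small fixed fraction of the ensemble this shift is a contraction, and a change of variables removes it at a cost independent of $N$. This gives the following results.

- Both convergence theorems of [17] hold if Lipschitz continuity of $f_{k+1}$, and of the test function at time $k$, is required only along $\ker Q_k$ (Theorems 5.1 and 5.2). No continuity is needed if $Q_k$ is invertible.
- If the $Q_k$ are invertible, the drifts can be arbitrary Borel functions. Third moments of the $\bar\mu_k^f$ give the law of large numbers on all of $\mathbb L^1(\bar\mu_k^\bullet)$. Fourth moments give the central limit theorem on all of $\mathbb L^2(\bar\mu_k^\bullet)$ (Theorems 5.3 and 5.4).
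- Neither order of moments can be lowered. With $\alpha$–Hölder continuity along $\ker Q_k$, the rate can drop to $N^{-\alpha/2}$ (Section 5.5).

Several ideas are borrowed. The change of variables is the finite–dimensional case of Ramer's formula [19, 21]. For mean–field diffusions, Girsanov's theorem is known to handle measurable drifts [14], and it has been applied to a subset of the particles in [12]. The shifts in those works are adapted, whereas ours anticipates the noise. The induction through conditional limit theorems is standard for particle filters [9].

Section 2 states the assumptions and isolates the Gaussian sample, and Section 3 studies the gain as a function of this sample. Section 4 contains the change of variables and its consequences. The theorems and examples are in Section 5, and Section 6 concludes.

The observations are treated as deterministic. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius product, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $\mathbb L^p$ norm. Sums over $i$ run from $1$ to $N$ unless stated otherwise, and constants $C$ never depend on $N$.

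## 2 Assumptions, and a priori estimates

Three classical inequalities are used. For independent centered real random variables $\zeta_i$, the Marcinkiewicz–Zygmund inequality [11] and the von Bahr–Esseen inequality [2] give
$$\Big\|\sum_i\zeta_i\Big\|_p\le c_p\Big(\sum_i\|\zeta_i\|_p^2\Big)^{1/2}\quad(p\ge2),\tag{3}$$
$$\mathbb E\Big|\sum_i\zeta_i\Big|^r\le2\sum_i\mathbb E|\zeta_i|^r\quad(1\le r\le2).\tag{4}$$
If $g$ is a standard Gaussian vector and $F$ is real and $\ell$–Lipschitz, then [3, Theorem 5.5]
$$\mathbb E\exp\{t\,(F(g)-\mathbb EF(g))\}\le\exp\{t^2\ell^2/2\}\qquad(t\in\mathbb R).\tag{5}$$

### 2.1 Assumptions and existence of moments

Let $\mathcal C_k$ be the class of real or vector valued Borel functions $\phi$ on $\mathbb R^m$ such that, for some constants $L,s\ge0$,
$$|\phi(x)|\le L(1+|x|)^s\quad\text{for all }x,\tag{6}$$
$$|\phi(x)-\phi(x')|\le L|x-x'|\,(1+|x|+|x'|)^s\quad\text{whenever }x-x'\in\ker Q_k.\tag{7}$$
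Condition (7) is void if $Q_k$ is invertible. A function on a Euclidean space is called *regular* if it satisfies (6), and satisfies (7) for all $x,x'$. If $\psi$ is regular and $\phi\in\mathcal C_k$, then $\psi\circ\phi\in\mathcal C_k$.

Assumptions A and B of [17] both make the drift regular, and the test functions there are regular as well. We use one or the other of the following.

**Assumption C.** For every $k\ge1$, $f_k\in\mathcal C_{k-1}$.

**Assumption D.** Every $f_k$ is Borel measurable, and $Q_k$ is invertible for every $k\ge0$.

If nothing is observed at time $0$, no condition on $Q_0$ and no continuity of $f_1$ is needed. One can then start at time $1$, with $f_1(X_0)$ in the role of $U_0$.

The following identity, from the proof of [17, Proposition 3.1], holds for all covariance matrices $P,P'$:
$$K_k(P)-K_k(P')=(I-K_k(P')H_k)\,(P-P')\,H_k^*\,(H_kPH_k^*+R_k)^{-1}.\tag{8}$$
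The last factor has norm at most $\|R_k^{-1}\|$. Hence
$$|K_k(P)|\le C|P|,\qquad|K_k(P)-K_k(P')|\le C\,(1+|P'|)\,|P-P'|.\tag{9}$$

**Proposition 2.1** *If Assumption C holds and $X_0$ has moments of all orders, then $U_k^i$, $X_k^{i,\bullet}$, $K_k^N$ and their mean–field counterparts are bounded in every $\mathbb L^p$, uniformly in $N$. The bounds depend on the drifts only through the constants in (6).*

*If the drifts have at most linear growth and $X_0\in\mathbb L^p$ for some $p\ge2$, then $\bar X_k^\bullet\in\mathbb L^p$.*

Proof (by induction). Bounds of all orders on $U_k^i$ give such bounds on $X_k^{i,f}$. They pass to $|K_k^N|\le\frac CN\sum_i|X_k^{i,f}|^2$, then to $X_k^{i,a}$ by the Hölder inequality, and to $U_{k+1}^i$ by (6). The same argument applies to (2). For the second claim, $\bar K_k$ is a finite deterministic matrix as soon as $\bar X_k^f\in\mathbb L^2$, so each step of (2) preserves $\mathbb L^p$. □

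### 2.2 Splitting of the model noise

The time index $k$ is omitted whenever it is fixed. Define
$$D^i=HW^i+V^i,\qquad\xi^i=W^i-K(Q)D^i,\qquad A^i=U^i+K(Q)D^i,\qquad Z^i=Y-HU^i-D^i,$$
and define $\bar D,\bar\xi,\bar A,\bar Z$ in the same way from $\bar U,\bar W,\bar V$. Then (1) and (2) become
$$X^{i,f}=A^i+\xi^i,\quad X^{i,a}=A^i+K^NZ^i+\xi^i,\qquad\bar X^f=\bar A+\bar\xi,\quad\bar X^a=\bar A+\bar K\bar Z+\bar\xi.\tag{10}$$

The jointly Gaussian vectors $\xi^i$ and $D^i$ are uncorrelated, hence independent. The covariance of $\xi^i$ is
$$\Sigma=Q-K(Q)HQ=Q^{1/2}\,(I+Q^{1/2}H^*R^{-1}HQ^{1/2})^{-1}\,Q^{1/2},$$
which has the same range as $Q$. Let $\Pi$ be the orthogonal projection on this range, and let $\Sigma^+$ be the pseudo–inverse of $\Sigma$.

Let $\mathcal F$ be the $\sigma$–algebra generated by $(U^i,D^i)_{i\le N}$. The vectors $A^i,Z^i$ are $\mathcal F$–measurable. After enlarging the probability space if necessary, $\xi^i=\Sigma^{1/2}g^i$, where $g=(g^1,\dots,g^N)$ is standard Gaussian in $\mathbb R^{mN}$ and independent of $\mathcal F$. We write $\|\cdot\|_{p|\mathcal F}$ for the conditional $\mathbb L^p$ norm.

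**Lemma 2.2** *If $\phi\in\mathcal C_k$ has constants $(L,s)$, then $\hat\phi(x)=\mathbb E\,\phi(x+\bar\xi)$ is regular with constants $(CL,s)$, where $C$ depends only on $s$ and $\Sigma$.*

Proof. Integrating (6) and (7) gives the growth bound and the bound on increments along $\ker Q$. For $h$ in the range of $\Sigma$, differentiating the Gaussian density on that range gives
$$\partial_h\hat\phi(x)=\mathbb E[\phi(x+\bar\xi)\,h^*\Sigma^+\bar\xi],$$
which is bounded by $CL|h|(1+|x|)^s$. Any increment is the orthogonal sum of an increment of each kind. □

### 2.3 Effect of an independent noise

Consider a triangular array $(S^i)_{i\le N}$ of random vectors, with empirical distribution $\nu^N$, and a probability distribution $\nu$. We introduce three properties, as $N\uparrow\infty$.

- **(P1)** $\mathbb P[\nu^N(E)>0]\to0$ for every $\nu$–null Borel set $E$, and $\nu^N(\psi)\to\nu(\psi)$ in probability for every $\psi\in\mathbb L^1(\nu)$.
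- **(P2)** $\nu^N(\psi)-\nu(\psi)=O_{\mathbb P}(N^{-1/3})$ for every $\psi\in\mathbb L^{3/2}(\nu)$.
- **(P3)** $\sqrt N(\nu^N(\psi)-\nu(\psi))\Rightarrow\mathcal N(0,v(\psi))$ for every $\psi\in\mathbb L^2(\nu)$, with some finite $v(\psi)$.

The first part of (P1) makes the choice of a version of $\psi$ irrelevant. All three properties hold for an i.i.d. sample, by (4) in the case of (P2). All three pass to the image of the array under a Borel map.

**Lemma 2.3** *Let $(S^i)$ satisfy (P1), and let $(\omega^i)$ be i.i.d. with distribution $\gamma$, independent of $(S^i)$. Then $(S^i,\omega^i)$ satisfies (P1) with limit $\nu\otimes\gamma$. It also satisfies (P2), or (P3), if $(S^i)$ does. In the latter case the variance is*
$$\|\psi-\bar\psi\|^2_{\mathbb L^2(\nu\otimes\gamma)}+v(\bar\psi),\qquad\text{where}\quad\bar\psi(x)=\int\psi(x,\omega)\,\gamma(d\omega).$$

Proof. The claim about null sets follows from the Fubini theorem. Put $\psi_0=\psi-\bar\psi$ and $T_N=\frac1N\sum_i\psi_0(S^i,\omega^i)$, so that the empirical mean of $\psi$ is $\nu^N(\bar\psi)+T_N$. If $\psi\in\mathbb L^{3/2}$, then (4) and (P1) give
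$$\mathbb E[\,|T_N|^{3/2}\mid S]\le2N^{-1/2}\,\nu^N\big(\overline{|\psi_0|^{3/2}}\big)=O_{\mathbb P}(N^{-1/2}).$$
Thus $T_N=O_{\mathbb P}(N^{-1/3})$. This proves the claim about (P2), and proves (P1) for bounded $\psi$.

For $\psi\in\mathbb L^1$, consider the empirical mean of $|\psi|1_{\{|\psi|>t\}}$. Its conditional expectation given $S$ converges in probability to $\|\psi1_{\{|\psi|>t\}}\|_1$, which vanishes as $t\uparrow\infty$. The conditional Markov inequality completes the proof of (P1).

For $\psi\in\mathbb L^2$, the conditional variance of $\sqrt N\,T_N$ converges in probability to $\|\psi_0\|_2^2$. For every $t$, the conditional Lindeberg sum is eventually at most $\nu^N\big(\overline{\psi_0^21_{\{|\psi_0|>t\}}}\big)$, so it tends to zero in probability. The conditional characteristic function of $\sqrt N\,T_N$ therefore converges in probability to that of $\mathcal N(0,\|\psi_0\|_2^2)$. Since $\nu^N(\bar\psi)$ is a function of $S$, the claim about (P3) follows. □

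## 3 Control of the Kalman gain matrix as a function of the noise

For $x=(x^1,\dots,x^N)\in\mathbb R^{mN}$, let $P(x)$ be the empirical covariance matrix. Let $\pi$ be the nearest point projection of $\mathbb R^{mN}$ on the centered ball of radius $2\sqrt{mN}$. Define
$$x^i(g)=A^i+\Sigma^{1/2}\pi(g)^i,\qquad\tilde K(g)=K(P(x(g))),\qquad K^\circ=\mathbb E[\tilde K(g)\mid\mathcal F],\qquad\Theta=\tilde K(g)-K^\circ,$$
and let $\Omega_N=\{|g|\le2\sqrt{mN}\}$. By (10) and (5),
$$K^N=K^\circ+\Theta\ \text{ on }\Omega_N,\qquad\mathbb P[\Omega_N^c]\le e^{-mN/2}.\tag{11}$$

**Lemma 3.1** *For every $M\ge1$ there is a constant $\ell(M)\ge 1$, depending only on $M,Q,H,R$, such that the following holds on the event $\{\frac1N\sum_i|A^i|^2\le M\}$. The map $g\mapsto\tilde K(g)$ is bounded by $\ell(M)$ and is Lipschitz with constant $\ell(M)/\sqrt N$. Consequently $\|\Theta\|_{p|\mathcal F}\le C/\sqrt N$ on this event, for every $p$.*

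Proof. Put $|x|_N=|x|/\sqrt N$. Centering is a contraction for this norm, so the Cauchy–Schwarz inequality gives
$$|P(x)|\le|x|_N^2,\qquad|P(x)-P(x')|\le(|x|_N+|x'|_N)\,|x-x'|_N.$$
Since $\pi$ is bounded and $1$–Lipschitz,
$$|x(g)|_N\le\sqrt M+2\sqrt{m\|\Sigma\|},\qquad|x(g)-x(g')|_N\le\sqrt{\|\Sigma\|/N}\;|g-g'|.$$
The first claim follows from (9). The second follows from (5), applied to each entry of $\Theta$. □

## 4 Contiguity of the blocks

Contiguity is meant here in the sense of Le Cam: events that are unlikely for one sequence of distributions are unlikely for the other.

### 4.1 Anticipating shift of a Gaussian vector

**Lemma 4.1** *Let $g$ be a standard Gaussian vector in a Euclidean space $E$. Let $\Theta:E\to\mathbb R^q$ be $\ell$–Lipschitz with $\mathbb E\,\Theta(g)=0$, and let $B:\mathbb R^q\to E$ be linear with $\ell\,\|B\|\le1/(8q)$. Then, for every Borel function $F\ge0$,*
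$$\mathbb E\,F(g+B\,\Theta(g))\le\big(2\,\mathbb E\,F(g)^2\big)^{1/2}.$$

Proof. By rescaling, assume $\ell=1$ and $\|B\|\le\delta=1/(8q)$. The map $\Phi(x)=x+B\Theta(x)$ differs from the identity by a strict contraction, so it is a bi–Lipschitz bijection of $E$. Almost everywhere,
$$|\det\nabla\Phi|=|\det(I_q+\nabla\Theta\,B)|\ge(1-\delta)^q\ge\tfrac78.$$
Set
$$\rho(x)=|\det\nabla\Phi(x)|\,\exp\{-x^*B\Theta(x)-\tfrac12|B\Theta(x)|^2\}.$$
The change of variables formula gives $\mathbb E[F(\Phi(g))^2\rho(g)]=\mathbb EF(g)^2$. By the Cauchy–Schwarz inequality, it remains to prove that $\mathbb E[1/\rho(g)]\le2$.

Let $\zeta_1,\dots,\zeta_{2q}$ be the coordinates of $B^*g/\delta$ and of $\Theta(g)$. Each is a centered $1$–Lipschitz function of $g$. Integrating (5) with respect to $t\sim\mathcal N(0,\frac12)$ gives $\mathbb E\,e^{\zeta_j^2/4}\le\sqrt2$. Moreover,
$$g^*B\Theta(g)+\tfrac12|B\Theta(g)|^2\le\delta\sum_{j=1}^{2q}\zeta_j^2=\frac1{2q}\sum_{j=1}^{2q}\frac{\zeta_j^2}4.$$
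By convexity of the exponential, $\mathbb E[1/\rho(g)]\le\frac87\sqrt2<2$. □

The bound does not depend on the dimension of $E$.

### 4.2 Comparison with conditionally independent elements

Introduce
$$X^{i,\circ}=A^i+K^\circ Z^i+\xi^i,\qquad X^{i,\sharp}=X^{i,\circ}+\Pi\,\Theta Z^i.$$
The $X^{i,\circ}$ are independent Gaussian vectors given $\mathcal F$. By (10) and (11),
$$X^{i,a}-X^{i,\sharp}=(I-\Pi)\,\Theta Z^i\in\ker Q\qquad\text{on }\Omega_N.\tag{12}$$

Given an integer $n$, the *blocks* are the $n$ residue classes modulo $n$ in $\{1,\dots,N\}$. Put $\delta(M)=(8md\,\ell(M))^{-2}(1+\|\Sigma^+\|)^{-1}$, and consider the $\mathcal F$–measurable event
$$G_N=G_N(M,n)=\Big\{\frac1N\sum_i|A^i|^2\le M,\ \text{ and }\ \frac1N\sum_{i\in J}|Z^i|^2\le\delta(M)\text{ for every block }J\Big\}.$$
If $N\ge n$, a block has at most $2N/n$ indices. The Hölder inequality then gives
$$\Big\{\frac1N\sum_i(1+|A^i|^3+|Z^i|^3)\le M\Big\}\subset G_N\qquad\text{provided}\quad M^{2/3}(2/n)^{1/3}\le\delta(M).\tag{13}$$

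**Proposition 4.2** *Let $J$ be a block. Let $F\ge0$ be a Borel function on $(\mathbb R^m)^J$, which may also depend measurably on $(U^i,D^i)_{i\le N}$. On $G_N$,*
$$\mathbb E\big[F((X^{i,\sharp})_{i\in J})\mid\mathcal F\big]\le\Big(2\,\mathbb E\big[F((X^{i,\circ})_{i\in J})^2\mid\mathcal F\big]\Big)^{1/2}.$$

Proof. Work conditionally on $\mathcal F$. Define $B:\mathbb R^{m\times d}\to\mathbb R^{mN}$ by $(B\theta)^i=(\Sigma^+)^{1/2}\theta Z^i$ for $i\in J$, and $(B\theta)^i=0$ otherwise. On $G_N$ we have $\|B\|^2\le\|\Sigma^+\|\,N\delta(M)$.

By Lemma 3.1, $\Theta$ is a centered function of $g$ with Lipschitz constant $\ell(M)/\sqrt N$. Hence Lemma 4.1 applies with $q=md$. Since $\Sigma^{1/2}(\Sigma^+)^{1/2}=\Pi$, replacing $g$ by $g+B\Theta$ turns $X^{i,\circ}$ into $X^{i,\sharp}$ for every $i\in J$. □

### 4.3 Decoupling in $\mathbb L^p$

The next estimate says that the $\xi^i$ can be averaged out as if the gain did not depend on them. Put $\lambda_i=1+|A^i|+|Z^i|$ and
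$$\varepsilon_N(\phi)=\frac1N\sum_i\big(\phi(X^{i,a})-\hat\phi(A^i+K^NZ^i)\big).$$

**Proposition 4.3** *Let $\phi\in\mathcal C_k$ be real with constants $(L,s)$, and let $p\ge2$. On $G_N$,*
$$\|1_{\Omega_N}\,\varepsilon_N(\phi)\|_{p|\mathcal F}\le\frac C{\sqrt N}\Big(\frac1N\sum_i\lambda_i^{2s+2}\Big)^{1/2},$$
*where $C$ depends only on $p,L,s,M,n,Q,H,R$.*

Proof. Let $c_i=\hat\phi(A^i+K^\circ Z^i)=\mathbb E[\phi(X^{i,\circ})\mid\mathcal F]$. On $G_N$, both $|K^\circ|$ and $|\Theta|$ are at most $2\ell(M)$. By (7), (11), (12) and Lemma 2.2, on $G_N\cap\Omega_N$,
$$|\phi(X^{i,a})-\phi(X^{i,\sharp})|+|\hat\phi(A^i+K^NZ^i)-c_i|\le C\,|\Theta|\,\lambda_i\,(\lambda_i+|\xi^i|)^s.$$
By Lemma 3.1 and the Cauchy–Schwarz inequality, the right side has conditional $\mathbb L^p$ norm at most $C\lambda_i^{s+1}/\sqrt N$. The average of these terms over $i$ satisfies the required bound.

It remains to treat $\frac1N\sum_i(\phi(X^{i,\sharp})-c_i)$. For each block $J$, Proposition 4.2 followed by (3) gives
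$$\Big\|\sum_{i\in J}(\phi(X^{i,\sharp})-c_i)\Big\|_{p|\mathcal F}\le2^{1/(2p)}\,\Big\|\sum_{i\in J}(\phi(X^{i,\circ})-c_i)\Big\|_{2p|\mathcal F}\le C\Big(\sum_i\lambda_i^{2s}\Big)^{1/2}.$$
Add the $n$ blocks and divide by $N$. □

### 4.4 Decoupling in probability

Without a growth condition, a function that is integrable under $\bar\mu^a$ may cease to be integrable after an arbitrarily small change of the gain. A truncation is therefore needed. Put
$$b^i=A^i+\bar KZ^i,\qquad\check X^i=b^i+\xi^i,\qquad\Delta_N(\phi)=\frac1N\sum_i\big(\phi(X^{i,a})-\phi(\check X^i)\big).$$
The vector $\check X^i$ is a fixed affine function of $(U^i,W^i,V^i)$, and the same function maps $(\bar U,\bar W,\bar V)$ to $\bar X^a$.

**Proposition 4.4** *Suppose that $Q$ is invertible, that $\bar\mu^f$ has a finite third moment, and that $(U^i,W^i,V^i)$ satisfies (P1) with limit the distribution of $(\bar U,\bar W,\bar V)$.*

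*(i) For every $\bar\mu^a$–null Borel set $E$, $\mathbb P[\mu^{N,a}(E)>0]\to0$.*

*(ii) Let $r\in\{1,\frac32,2\}$ and $\beta=1-1/r$, and suppose that $K^N-\bar K=O_{\mathbb P}(N^{-\max(\beta,1/3)})$. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that*
$$\limsup_{N\uparrow\infty}\mathbb P\big[N^\beta|\Delta_N(\phi)|>C_\epsilon\big]\le\epsilon$$
*for every real Borel function $\phi$ with $\bar\mu^a(|\phi|^r)\le1$.*

Proof. By (P1) and (13), we can fix $M$ and $n$ such that $\mathbb P[G_N]\to1$. Since $\Pi=I$, we have $X^{i,a}=X^{i,\sharp}$ on $\Omega_N$.

(i) By (10), $\bar\mu^a$ has a positive density, so $E$ is Lebesgue–null. Almost surely no $X^{i,\circ}$ lies in $E$. By Proposition 4.2, the same holds for the $X^{i,\sharp}$ on $G_N$.

(ii) *Truncation.* Let $\zeta^i=|Z^i|(1+|\xi^i|)$. Its mean–field counterpart $\bar\zeta$ is in $\mathbb L^3$, because $\bar Z$ and $\bar\xi$ are independent. For every $t>0$,
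$$\frac1N\max_i(\zeta^i)^3\le\frac{t^3}N+\frac1N\sum_i(\zeta^i)^31_{\{\zeta^i>t\}}.$$
Hence (P1) gives $\max_i\zeta^i=o_{\mathbb P}(N^{1/3})$, and therefore $\max_i|(K^N-\bar K)Z^i|\to0$ in probability. Define the $\mathcal F$–measurable random functions
$$\phi_i(x)=\phi(x)\,1\{|Z^i|(1+|x-b^i|)\le N^{1/3}\}.$$
Recall that $X^{i,a}-b^i=\xi^i+(K^N-\bar K)Z^i$. With probability tending to one, we thus have
$$\phi(X^{i,a})=\phi_i(X^{i,\sharp})\quad\text{and}\quad\phi(\check X^i)=\phi_i(\check X^i)\qquad\text{for all }i\le N.\tag{14}$$

*Likelihood ratios.* The matrix $\theta=K^\circ-\bar K$ is $\mathcal F$–measurable. By (11) and Lemma 3.1, there is a constant $\tau$ such that
$$E_N=G_N\cap\{|\theta|\le\tau N^{-\max(\beta,1/3)}\}$$
satisfies $\liminf\mathbb P[E_N]\ge1-\epsilon/2$. The constants below depend on $\tau$ but not on $\phi$.

Since $X^{i,\circ}=\check X^i+\theta Z^i$, we have $\mathbb E[F(X^{i,\circ})\mid\mathcal F]=\mathbb E[F(\check X^i)\Lambda_i\mid\mathcal F]$ for every $F\ge0$, where
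$$\Lambda_i=\exp\{(\theta Z^i)^*\Sigma^{-1}(\xi^i-\tfrac12\theta Z^i)\}.$$
The variable $\phi_i(\check X^i)$ vanishes unless $\zeta^i\le N^{1/3}$. On $E_N\cap\{\zeta^i\le N^{1/3}\}$ we have $|\theta|\zeta^i\le\tau$, so that
$$\Lambda_i\le C,\qquad|\Lambda_i-1|\le C|\theta|\,\zeta^i\le CN^{-\beta}\zeta^i.\tag{15}$$

The conditional expectations in (16) below are fixed functions of $(U^i,D^i)$. They are integrable under the limit distribution, since for $r\ge\frac32$ the Hölder inequality gives $\mathbb E[|\phi(\bar X^a)|\bar\zeta]\le\|\bar\zeta\|_3$. By (P1), with probability tending to one,
$$\frac1N\sum_i\mathbb E[|\phi(\check X^i)|^r\mid\mathcal F]\le2,\qquad\text{and, if }r>1,\qquad\frac1N\sum_i\mathbb E[|\phi(\check X^i)|\zeta^i\mid\mathcal F]\le1+\|\bar\zeta\|_3.\tag{16}$$

*Conclusion.* Work on the $\mathcal F$–measurable event where $E_N$ and (16) both hold. Let $c_i=\mathbb E[\phi_i(X^{i,\circ})\mid\mathcal F]$ and $c_i'=\mathbb E[\phi_i(\check X^i)\mid\mathcal F]$, which are finite by (15) and (16). When (14) holds, $N^\beta\Delta_N(\phi)=N^{-1/r}(T_1-T_2+T_3)$, with
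$$T_1=\sum_i(\phi_i(X^{i,\sharp})-c_i),\qquad T_2=\sum_i(\phi_i(\check X^i)-c_i'),\qquad T_3=\sum_i\mathbb E[\phi_i(\check X^i)(\Lambda_i-1)\mid\mathcal F].$$

First, $|T_3|\le CN^{1/r}$. This follows from the first bounds in (15) and (16) if $r=1$, and from the second bounds if $r>1$.

Next, (4) and (16) give $\mathbb P[|T_2|>tN^{1/r}\mid\mathcal F]\le Ct^{-r}$.

Finally, $\sum_i\mathbb E[|\phi_i(X^{i,\circ})|^r\mid\mathcal F]\le CN$ by (15) and (16). Hence the tail bound just obtained for $T_2$ also holds for $\sum_{i\in J}(\phi_i(X^{i,\circ})-c_i)$, for each block $J$. Applying Proposition 4.2 to the indicators of these tail events gives
$$\mathbb P[|T_1|>n\,t\,N^{1/r}\mid\mathcal F]\le n\,(Ct^{-r})^{1/2}.$$
Choose $t$ so that the two probability bounds add up to at most $\epsilon/2$, and take $C_\epsilon=(n+1)t+C$. □

## 5 Convergence of the ensemble Kalman filter

Test functions are real in this section. The first two theorems use three decompositions. For a regular function $\psi$ on $\mathbb R^m\times\mathbb R^d$, the function $\bar\psi(u)=\mathbb E\,\psi(u+K(Q)\bar D,\,Y-Hu-\bar D)$ is regular, and
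$$\frac1N\sum_i\psi(A^i,Z^i)-\mathbb E\psi(\bar A,\bar Z)=\frac1N\sum_i\big(\psi(A^i,Z^i)-\bar\psi(U^i)\big)+(\mu_{k-1}^{N,a}-\bar\mu_{k-1}^a)(\bar\psi\circ f_k).\tag{17}$$
Under Assumption C, $\bar\psi\circ f_k\in\mathcal C_{k-1}$. For $k=0$, the last term is to be read as the centered average of the i.i.d. variables $\bar\psi(U_0^i)$. For $\phi\in\mathcal C_k$,
$$\mu_k^{N,f}(\phi)=\frac1N\sum_i\hat\phi(A^i)+\frac1N\sum_i\big(\phi(A^i+\xi^i)-\hat\phi(A^i)\big),\tag{18}$$
$$\mu_k^{N,a}(\phi)=\frac1N\sum_i\hat\phi(A^i+\bar KZ^i)+\frac1N\sum_i\big(\hat\phi(A^i+K^NZ^i)-\hat\phi(A^i+\bar KZ^i)\big)+\varepsilon_N(\phi).\tag{19}$$

The sum on the right of (17) has independent centered terms given $(U^i)$, and so does the last sum in (18) given $\mathcal F$. By Lemma 2.2, (17) applies to the first terms in (18) and (19). By (10), the corresponding expectations are $\bar\mu_k^f(\phi)$ and $\bar\mu_k^a(\phi)$.

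### 5.1 Almost sure convergence

**Theorem 5.1** *Let Assumption C hold with drifts of at most linear growth, and let $X_0\in\mathbb L^p$ for some $p\ge2$. For every $\phi\in\mathcal C_k$ such that $|\phi(x)|/(1+|x|)^p$ is bounded, and for $\bullet\in\{f,a\}$,*
$$\mu_k^{N,\bullet}(\phi)\longrightarrow\bar\mu_k^\bullet(\phi)\qquad\text{almost surely as }N\uparrow\infty.$$

Proof (by induction). We prove at the same time that $K_k^N\to\bar K_k$ almost surely. Assume both claims at all times before $k$. The variables
$$\rho^i=1+|U_0^i|+\sum_{j\le k}(|W_j^i|+|V_j^i|)$$
are i.i.d., belong to $\mathbb L^p$, and do not depend on $N$. The earlier gains converge and the drifts grow at most linearly. Hence there is a deterministic $C$ such that, almost surely, for all large $N$,
$$|A^i|+|Z^i|+|X_k^{i,f}|\le C\rho^i\qquad\text{for all }i\le N.\tag{20}$$

Let $\psi$ be bounded and Lipschitz. By (3), the sum on the right of (17) has fourth moment $O(N^{-2})$. It tends to zero almost surely by the Borel–Cantelli lemma, and so does the last term of (17) by the induction assumption.

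Now let $\phi\in\mathcal C_k$ have exponent $s=0$, so that $\hat\phi$ is bounded and Lipschitz. The same fourth moment argument applies to the last sum in (18). This proves the forecast claim for such $\phi$.

For general $\phi$, let $\chi_t$ be a compactly supported Lipschitz function with values in $[0,1]$, equal to $1$ on the ball of radius $t$. Then $\phi\chi_t$ belongs to $\mathcal C_k$ with exponent $0$. By (20) and the strong law of large numbers,
$$\limsup_{N\uparrow\infty}\mu_k^{N,f}\big(|\phi|(1-\chi_t)\big)\le C'\,\mathbb E\big[(\rho^1)^p1_{\{C\rho^1>t\}}\big].$$
The right side vanishes as $t\uparrow\infty$, and so does $\bar\mu_k^f(|\phi|(1-\chi_t))$ by Proposition 2.1. This proves the forecast claim. Since $p\ge2$, it follows that $P_k^N\to\bar P_k$ and $K_k^N\to\bar K_k$.

The bound (20) now extends to $X_k^{i,a}$, so it again suffices to treat $s=0$. The first term in (19) converges to $\bar\mu_k^a(\phi)$. The second is at most $C|K^N-\bar K|\frac1N\sum_i|Z^i|$, which tends to zero.

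For the third term, choose $M>\max(1,C^2\,\mathbb E(\rho^1)^2)$ and then $n>M/\delta(M)$, with $C$ as in (20). Apply the strong law to $(\rho^i)^2$ along each residue class. Together with (11), this shows that almost surely $G_N\cap\Omega_N$ holds for all large $N$. On $G_N$ the average of the $\lambda_i^2$ is bounded by a constant, so Proposition 4.3 gives
$$\mathbb E[1_{G_N\cap\Omega_N}\,\varepsilon_N(\phi)^4]\le CN^{-2}.$$
Hence $\varepsilon_N(\phi)\to0$ almost surely. □

### 5.2 $\mathbb L^p$–convergence and rate of convergence

**Theorem 5.2** *Let Assumption C hold, and let $X_0$ have moments of all orders. For every $\phi\in\mathcal C_k$, every $p\ge1$ and $\bullet\in\{f,a\}$,*
$$\sup_{N\ge1}\sqrt N\,\big\|\mu_k^{N,\bullet}(\phi)-\bar\mu_k^\bullet(\phi)\big\|_p\le C<\infty,$$
*and the convergence also holds almost surely. The constant $C$ depends on $f_1,\dots,f_k$ and $\phi$ only through their constants $(L,s)$.*

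*In particular, if $Q_0,\dots,Q_k$ are invertible, the bound holds uniformly over all Borel drifts and test functions that satisfy (6) with given $(L,s)$.*

Proof (by induction). Call a sequence of random variables $\eta_N$ *small* if $\sup_N\sqrt N\|\eta_N\|_p<\infty$ for every $p$. Assume the theorem at time $k-1$, if $k\ge1$.

Let $\psi$ be regular. The sum on the right of (17) is small, by the conditional form of (3) and Proposition 2.1. The last term is small by the induction assumption, or by (3) if $k=0$. Thus the left side of (17) is small.

The last sum in (18) is small by (3) and Proposition 2.1 as well, which proves the forecast claim. Applied to polynomials of degree at most two, this claim shows that $P_k^N-\bar P_k$ is small. By (9) with $P'=\bar P_k$, so is $K^N-\bar K$.

In (19), the first term differs from $\bar\mu_k^a(\phi)$ by a small quantity. By Lemma 2.2, the second term is at most
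$$C\,|K^N-\bar K|\,(1+|K^N|+|\bar K|)^s\,\frac1N\sum_i\lambda_i^{s+1},$$
which is small by the Hölder inequality and Proposition 2.1.

For the third term, take $\psi(a,z)=1+|a|^3+|z|^3$. Use Proposition 2.1 to choose $M\ge1+\mathbb E\psi(\bar A,\bar Z)$, and choose $n$ as in (13). Since (17) is small, the Markov inequality and (11) give
$$\mathbb P[(G_N\cap\Omega_N)^c]\le C_qN^{-q}\qquad\text{for every }q.$$
By Proposition 2.1, $\varepsilon_N(\phi)$ is bounded in every $\mathbb L^p$. Its restriction to $(G_N\cap\Omega_N)^c$ is therefore small, by the Cauchy–Schwarz inequality. Its restriction to $G_N\cap\Omega_N$ is small by Propositions 4.3 and 2.1. This proves the analysis claim.

The drifts and $\phi$ entered these estimates, including the choice of $M$ and $n$, only through (6) and (7). Almost sure convergence follows from the case $p=4$ and the Borel–Cantelli lemma. □

Theorems 5.1 and 5.2 together contain Theorems 5.1 and 5.2 of [17]. The uniformity is informative for smooth models too. For instance, the flow of a dissipative Lorenz system over a time $T$ satisfies $|f(x)|\le L(1+|x|)$ with $L$ independent of $T$. For given observations and given invertible $Q_j$, the error bound after $k$ assimilation steps is therefore uniform in $T$.

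### 5.3 Law of large numbers for an arbitrary drift

**Theorem 5.3** *Let Assumption D hold, and suppose that $\bar\mu_0^f,\dots,\bar\mu_k^f$ have finite third moments. For $\bullet\in\{f,a\}$ and every $\phi\in\mathbb L^1(\bar\mu_k^\bullet)$,*
$$\mu_k^{N,\bullet}(\phi)\longrightarrow\bar\mu_k^\bullet(\phi)\qquad\text{in probability as }N\uparrow\infty.$$
*If $\phi\in\mathbb L^{3/2}(\bar\mu_k^\bullet)$, the error is $O_{\mathbb P}(N^{-1/3})$.*

Proof (by induction). Suppose that $(U_k^i)$ satisfies (P1) and (P2), with limit the distribution of $\bar U_k$. This is true for $k=0$. By Lemma 2.3, both properties pass to $(U^i,W^i,V^i)$. They then pass to its images $(X^{i,f})$ and $(\check X^i)$, with limits $\bar\mu^f$ and $\bar\mu^a$.

Quadratic polynomials belong to $\mathbb L^{3/2}(\bar\mu^f)$. Hence $P^N-\bar P=O_{\mathbb P}(N^{-1/3})$, and by (9) the same holds for $K^N-\bar K$. Proposition 4.4(ii) with $r=\frac32$ now gives (P2) for $(X^{i,a})$.

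Let $\phi\in\mathbb L^1(\bar\mu^a)$ and $t>0$. Write $\phi=\phi'+\phi''$, with $\phi'$ bounded and $\bar\mu^a(|\phi''|)\le t$. Apply Proposition 4.4(ii) to $\phi'$ with $r=\frac32$, and to $\phi''/t$ with $r=1$. This gives
$$\limsup_{N\uparrow\infty}\mathbb P[|\Delta_N(\phi)|>2C_\epsilon t]\le\epsilon,$$
where $C_\epsilon$ does not depend on $t$. Thus $\Delta_N(\phi)\to0$ in probability. Together with Proposition 4.4(i), this proves (P1) for $(X^{i,a})$.

Both properties pass to the image $U_{k+1}^i=f_{k+1}(X_k^{i,a})$, which completes the induction. □

### 5.4 Central limit theorem for an arbitrary drift

For $\phi\in\mathbb L^2(\bar\mu_k^a)$, define the $m\times d$ matrix and the quadratic function
$$\Gamma(\phi)=\mathbb E\big[\phi(\bar X^a)\,\Sigma^{-1}\bar\xi\,\bar Z^*\big],\qquad h_\phi(x)=(x-\bar m)^*(I-\bar KH)^*\,\Gamma(\phi)\,(H\bar PH^*+R)^{-1}H\,(x-\bar m).$$
In the original variables, $\Sigma^{-1}\bar\xi=Q^{-1}\bar W-H^*R^{-1}\bar V$ and $\bar Z=Y-H\bar X^f-\bar V$. For $\phi\in\mathbb L^2(\bar\mu_k^\bullet)$, put
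$$\Psi_k^f=\phi(\bar X_k^f),\qquad\Psi_k^a=\phi(\bar X_k^a)+h_\phi(\bar X_k^f),\qquad\bar\psi_k^\bullet(u)=\mathbb E[\Psi_k^\bullet\mid\bar U_k=u],$$
and define recursively
$$v_k^\bullet(\phi)=\mathbb E\big|\Psi_k^\bullet-\bar\psi_k^\bullet(\bar U_k)\big|^2+v_{k-1}^a(\bar\psi_k^\bullet\circ f_k).\tag{21}$$
For $k=0$, the last term is to be read as the variance of $\bar\psi_0^\bullet(\bar U_0)$. No derivative of $f_k$ or $\phi$ appears in these formulas.

**Theorem 5.4** *Let Assumption D hold, and suppose that $\bar\mu_0^f,\dots,\bar\mu_k^f$ have finite fourth moments. For $\bullet\in\{f,a\}$ and every $\phi\in\mathbb L^2(\bar\mu_k^\bullet)$,*
$$\sqrt N\,\big(\mu_k^{N,\bullet}(\phi)-\bar\mu_k^\bullet(\phi)\big)\Longrightarrow\mathcal N(0,v_k^\bullet(\phi))\qquad\text{as }N\uparrow\infty.$$

Proof (by induction). Property (P1) holds for all the arrays involved, by the preceding proof. Suppose that $(U_k^i)$ satisfies (P3), as it does for $k=0$. By Lemma 2.3, so does $(U^i,W^i,V^i)$, which proves the forecast claim.

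Quadratic polynomials belong to $\mathbb L^2(\bar\mu^f)$, so
$$P^N-\bar P=\int(x-\bar m)(x-\bar m)^*\,(\mu^{N,f}-\bar\mu^f)(dx)+O_{\mathbb P}(1/N)=O_{\mathbb P}(N^{-1/2}).$$
By (8), $K^N-\bar K=O_{\mathbb P}(N^{-1/2})$, and
$$\langle\Gamma(\phi),K^N-\bar K\rangle=(\mu^{N,f}-\bar\mu^f)(h_\phi)+o_{\mathbb P}(N^{-1/2}).\tag{22}$$

We claim that, for every $\phi\in\mathbb L^2(\bar\mu^a)$,
$$\Delta_N(\phi)=\langle\Gamma(\phi),K^N-\bar K\rangle+o_{\mathbb P}(N^{-1/2}).\tag{23}$$
First let $\phi$ be smooth and compactly supported. Since $X^{i,a}=\check X^i+(K^N-\bar K)Z^i$, the Taylor formula gives
$$\Delta_N(\phi)=\Big\langle\frac1N\sum_i\nabla\phi(\check X^i)(Z^i)^*,\,K^N-\bar K\Big\rangle+O_{\mathbb P}(1/N).$$
By (P1), the average converges to $\mathbb E[\nabla\phi(\bar X^a)\bar Z^*]$. This equals $\Gamma(\phi)$, by Gaussian integration by parts in $\bar\xi$. Thus (23) holds for such $\phi$.

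For general $\phi$ and $t>0$, write $\phi=\phi'+\phi''$, with $\phi'$ smooth and compactly supported and $\|\phi''\|_{\mathbb L^2(\bar\mu^a)}\le t$. The Cauchy–Schwarz inequality gives $|\Gamma(\phi'')|\le Ct$. Apply Proposition 4.4(ii) to $\phi''/t$ with $r=2$, and use the tightness of $\sqrt N(K^N-\bar K)$. For every $\epsilon>0$ this gives a constant $C'_\epsilon$, independent of $t$, such that
$$\limsup_{N\uparrow\infty}\mathbb P\big[\sqrt N\,|\Delta_N(\phi)-\langle\Gamma(\phi),K^N-\bar K\rangle|>C_\epsilon'\,t\big]\le\epsilon.$$
This proves (23).

Combining (22) and (23),
$$\mu^{N,a}(\phi)-\bar\mu^a(\phi)=\frac1N\sum_i\big(\phi(\check X^i)+h_\phi(X^{i,f})\big)-\mathbb E\Psi_k^a+o_{\mathbb P}(N^{-1/2}).$$
The summand is a fixed function of $(U^i,W^i,V^i)$, square integrable under the limit distribution. Lemma 2.3 gives the analysis claim, with variance (21). Property (P3) then passes to the image $(U_{k+1}^i)$, with variance $\psi\mapsto v_k^a(\psi\circ f_{k+1})$. □

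If the drifts have at most linear growth, Proposition 2.1 reduces the moment conditions of Theorems 5.3 and 5.4 to $X_0\in\mathbb L^3$ and $X_0\in\mathbb L^4$, respectively.

### 5.5 Sharpness of the assumptions

**Example 5.5 (noise–free directions).** Let $m=2$, $d=1$, $H_0=(1,0)$, $R_0=1$, $Y_0=0$ and $Q_0=\mathrm{diag}(1,0)$. Let $U_0=(0,\pm1)$ with equal probabilities. The second coordinate of $\bar X_0^a$ is $\pm1$. That of $X_0^{i,a}$ is $\pm1+\kappa_NZ^i$, where the $Z^i$ are i.i.d. $\mathcal N(0,2)$ and
$$\kappa_N=\frac{(P_0^N)_{21}}{1+(P_0^N)_{11}},\qquad\sqrt N\,\kappa_N\Longrightarrow\mathcal N(0,\tfrac14).$$
Let $\phi_\alpha(x)=\big||x_2|-1\big|^\alpha$ for $0<\alpha<1$, and let $\phi_0=1_{\{|x_2|\ne1\}}$. Then $\bar\mu_0^a(\phi_\alpha)=0$. With probability tending to one, $0<|\kappa_NZ^i|<1$ for all $i$, and in that case
$$\mu_0^{N,a}(\phi_\alpha)=|\kappa_N|^\alpha\,\frac1N\sum_i|Z^i|^\alpha,$$
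which is of exact order $N^{-\alpha/2}$. With the drift $f_1=(\phi_\alpha,0)$, the forecast mean at time $1$ inherits this error. So the rate fails if (7) is weakened to Hölder continuity, and convergence itself fails if (7) is dropped.

**Example 5.6 (three moments).** Let $m=d=1$, $H_k=Q_k=R_k=1$ and $Y_0=0$. For $j\ge1$, put
$$N_j=2^{j^2},\qquad a_j=(j^2N_j)^{1/3},\qquad e_j=a_j^2/N_j=j^2/a_j.$$
Let $U_0=a_j$ with probability $1/N_j$, and $U_0=0$ with the remaining probability. Then $\bar\mu_0^f$ has finite moments of every order less than three.

Take $N=N_j$ and let $j\uparrow\infty$. The number $n_j$ of indices with $U_0^i=a_j$ converges in distribution to a Poisson variable of mean one. Larger atoms are absent with probability tending to one, and they contribute $\sum_{l>j}e_l=o(e_j)$ to $\mathbb EU_0^2$. The contribution of the smaller atoms to $\frac1N\sum_i(U_0^i)^2$ has variance at most
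$$N_j^{-1}\sum_{l<j}l^2a_l=o(j^2a_j/N_j)=o(e_j^2).$$
All other terms in $P_0^N-\bar P_0$ are $O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(e_j)$. Therefore
$$P_0^N-\bar P_0=(n_j-1+o_{\mathbb P}(1))\,e_j.$$

Put $c=1/(1+\bar P_0)$, and note that $X_0^{i,a}=X_0^{i,f}/(1+P_0^N)-K_0^NV_0^i$. On $\{n_j=2\}$, an element with $U_0^i=a_j$ is thus sent to $ca_j-c^2j^2(1+o_{\mathbb P}(1))$. So with probability at least $1/(2e)-o(1)$, some analysis element lies in
$$I_j=[\,ca_j-2c^2j^2,\ ca_j-\tfrac12c^2j^2\,].$$

On the other hand, $\bar X_0^a$ is the sum of $c\,\bar U_0$ and a centered Gaussian variable of variance at most one. For large $j$, the interval $I_j$ lies at distance at least $c^2j^2/2$ from the support of $c\,\bar U_0$. Hence $\bar\mu_0^a(I_j)\le2\exp(-c^4j^4/8)$.

The function $\phi=\sum_jN_j^2\,1_{I_j}$ therefore belongs to $\mathbb L^p(\bar\mu_0^a)$ for every finite $p$. Yet $\mu_0^{N_j,a}(\phi)\ge N_j$ with probability bounded away from zero. With $f_1=\phi$, the distribution $\bar\mu_1^f$ has moments of all orders, but the forecast mean at time $1$ is not even bounded in probability. The order three in Theorem 5.3 cannot be lowered.

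**Example 5.7 (four moments).** Keep the same scalar coefficients, with $Y_0=1$. Let $U_0$ be centered, with finite moments of every order less than four and with $\mathbb EU_0^4=\infty$. The error in the analysis mean at time $0$ is
$$\frac{P_0^N-\bar P_0}{(1+P_0^N)(1+\bar P_0)}+O_{\mathbb P}(N^{-1/2}).$$
If this were $O_{\mathbb P}(N^{-1/2})$, then $N^{-1/2}\sum_i\big((X_0^{i,f})^2-\mathbb EX_0^2\big)$ would be tight. Sums of i.i.d. variables normalized by $\sqrt N$ are tight only if the variance is finite [16, Section 10.1], which is not the case here. The order four in Theorem 5.4 cannot be lowered, even for $\phi(x)=x$.

## 6 Conclusion and perspectives

For the model and the algorithm of [17], the results above show that

- the rate $1/\sqrt N$ requires regularity only in the directions that receive no model noise;
- with nondegenerate noise, the law of large numbers and the central limit theorem hold for every measurable drift, under moment conditions of sharp order on the mean–field limit alone.

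In this respect the EnKF behaves like a particle filter, although its limit still differs in general from the Bayesian filter [17, Section 2].

The estimates concern a fixed number of assimilation steps. Their constants depend on the dimension and on the smallest positive eigenvalues of the $Q_k$. Linearity of the observations and Gaussianity of the noises are used in the splitting (10), and we do not know whether the same conclusions hold for nonlinear observation functions. A central limit theorem under Assumption C with degenerate noise is also left open.

## References

[1] O. Al-Ghattas and D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. *Information and Inference*, 13(1), 2024.

[2] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1):299–303, 1965.

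[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] G. Burgers, P. J. van Leeuwen, and G. Evensen. Analysis scheme in the ensemble Kalman filter. *Monthly Weather Review*, 126(6):1719–1724, 1998.

[5] E. Calvello, P. Monmarché, A. M. Stuart, and U. Vaes. Accuracy of the ensemble Kalman filter in the near-linear setting. arXiv:2409.09800.

[6] P. Del Moral and E. Horton. A theoretical analysis of one-dimensional discrete generation ensemble Kalman particle filters. arXiv:2107.01855.

[7] P. Del Moral, B. Nasri, and B. Rémillard. Fluctuations and long-time stability of multivariate ensemble Kalman filters. arXiv:2601.17392.

[8] P. Del Moral and E. Rio. Concentration inequalities for mean field particle models. *Annals of Applied Probability*, 21(3):1017–1052, 2011.

[9] R. Douc and É. Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Annals of Statistics*, 36(5):2344–2376, 2008.

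[10] G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *Journal of Geophysical Research*, 99(C5):10143–10162, 1994.

[11] A. Gut. *Probability: A Graduate Course*. Springer, 2005.

[12] J.-F. Jabir, D. Talay, and M. Tomašević. Mean-field limit of a particle approximation of the one-dimensional parabolic–parabolic Keller–Segel model without smoothing. *Electronic Communications in Probability*, 23, 2018.

[13] F. J. N. Jorgensen, R. Baptista, F. Hoffmann, and Y. Marzouk. Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346.

[14] D. Lacker. On a strong form of propagation of chaos for McKean–Vlasov equations. *Electronic Communications in Probability*, 23, 2018.

[15] K. J. H. Law, H. Tembine, and R. Tempone. Deterministic mean-field ensemble Kalman filtering. *SIAM Journal on Scientific Computing*, 38(3):A1251–A1279, 2016.

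[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] F. Le Gland, V. Monbet, and V.-D. Tran. Large sample asymptotics for the ensemble Kalman filter. Rapport de recherche 7014, INRIA, 2009.

[18] J. Mandel, L. Cobb, and J. D. Beezley. On the convergence of the ensemble Kalman filter. *Applications of Mathematics*, 56(6):533–541, 2011.

[19] R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 15:166–187, 1974.

[20] V.-D. Tran. *Assimilation de données : les propriétés asymptotiques du filtre de Kalman d'ensemble*. Thèse de doctorat, Université de Bretagne-Sud, 2009.

[21] A. S. Üstünel and M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

[22] A. W. van der Vaart and J. A. Wellner. Empirical processes indexed by estimated functions. arXiv:0709.1013.
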